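# Comparison of surfaces along subject trajectories: exact minimax rates from the Lie brackets of the design

Claude

*Autonomous unpublished manuscript*

## Abstract

In a longitudinal study with time-varying covariates, each subject reveals a regression surface only along one path, and the errors along that path are correlated. We determine the minimax $L_2$ rates, including logarithmic factors, for estimating such a surface and for testing the equality of two surfaces on an interior window. The results hold for $n$ subjects with any number $m$ of visits, one placed at random in each of $m$ time intervals. We assume smooth exogenous trajectories in $\mathbb R^d$ that satisfy constant-rank conditions, Sobolev smoothness $s>d/2$, and an unknown within-subject covariance bounded by a Matérn kernel of order $\gamma>1/2$ plus white noise. The rates depend on the trajectories only through the lengths $w_1,\dots,w_d$ of the Lie brackets needed to generate all directions from the subjects' velocities. Root-$n$ estimation is possible exactly when $\sum w_i<2\gamma$ and $m\gtrsim n^{d/(2s)}$. Root-$n$ comparison is possible exactly when both groups have $\sum w_i<4\gamma$ and $m\gtrsim n^{d/(4s)}$. The optimal procedures use the smoothness and covariance bounds but need no model for the trajectories.

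*Keywords:* Comparison of surfaces, Longitudinal data, Time-varying covariates, Minimax rates, Hörmander's condition

## 1. Introduction

Regression surfaces are often estimated from repeated measurements. Zhao, Bakoyannis, Lourens and Tu [1], for example, compare boys and girls through the surface relating weight to age and height, with a random intercept for each child. The visits of one child are not scattered over the age–height plane. They lie on a growth trajectory, and further visits only fill in the same trajectory. How small a difference between two surfaces can such a study detect, and how much do additional visits help?

The answer depends on how the trajectories are arranged. If every child stays on one height percentile, a ridge of the surface along that percentile is confounded with the intercepts of the few children who follow it. If children cross percentiles, the ridge appears in within-child contrasts, from which the intercepts cancel.

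With three covariates there is a further possibility. Consider age, current exposure and cumulative exposure. No subject can change the third while holding the first two fixed, and the possible velocities at each point span only a plane. Yet pieces of different subjects' trajectories can be joined into a path whose net displacement lies in the missing direction. Such displacements are described by Lie brackets.

We show that these brackets determine the minimax rates for both estimation and comparison, under Conditions C1–C4 below. The formula has a simple reading. A direction reached by a bracket of length $w$ has price $w$. Smoothness of the subject effects supplies a budget, equal to $2\gamma$ for estimation and $4\gamma$ for testing. With frequent visits, the rate is the classical nonparametric rate for $n$ observations, in the dimension left over after the budget has been spent. This dimension can be fractional, and it can be zero.

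Section 2 reviews earlier work. Section 3 presents the procedures and theorems, and Section 4 gives examples. Proofs are in the appendices.

## 2. Existing results for longitudinal curves and surfaces

### 2.1. Mixed model-based tests

Zhang, Lin and Sowers [2] compared two curves in a semiparametric mixed model through their $L_2$ distance. Zhao et al. [1] developed bootstrap procedures that allow surfaces and different design points. Their theorem gives consistency against fixed alternatives for independent observations, provided that the bootstrap has the correct level. They assess the correlated case by simulation. For $N$ independent observations, the classical estimation and testing rates are $N^{-s/(2s+d)}$ and $N^{-2s/(4s+d)}$ [3, 4].

### 2.2. Sparse and dense designs

The closest minimax result is that of Cai and Yuan [5]. When time is the only covariate and visits are random, they obtain the estimation rate $(nm)^{-s/(2s+1)}+n^{-1/2}$. Zhang and Wang [6] study the transition between the two terms for local linear smoothers. Patilea and Saidi [7] treat optimal estimation and goodness-of-fit testing of a mean function from sparse data. Jiang and Wang [8] smooth jointly over time and a baseline covariate. We know of no earlier minimax theory for an unstructured surface whose covariates move along subject-specific smooth trajectories.

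### 2.3. Use of the within-subject correlation

With a bounded number of visits, Lin and Carroll [9] found that conventional kernel estimating equations do best by ignoring the correlation. Nonlocal smoothers can use it to reduce the variance constant [10, 11]. In our setting, the gain over fitting separately in small cells can be a power of $n$.

### 2.4. Tools from other areas

The bracket condition is due to Hörmander [12]. The anisotropic boxes and rescaled charts in our proofs follow Nagel, Stein and Wainger [13]. Their connection with eigenvalue counts goes back to Métivier [14] and Fefferman and Phong [15], and chaining along flows underlies Poincaré inequalities such as Jerison's [16]. Choosing a linear estimator by minimizing a risk bound is also an established idea [17]. Our contribution is to show that this geometry measures the information in a finite longitudinal sample, with matching upper and lower bounds.

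## 3. Surface comparison with time-varying covariates

We describe one group and omit its index. Subject $j=1,\dots,n$ has a trajectory $X_j:[0,1]\to\mathbb R^d$. We observe visit times $t_{jk}$, covariates $x_{jk}=X_j(t_{jk})$, and responses
$$Y_{jk}=g(x_{jk})+\eta_{jk},\qquad k=1,\dots,m.$$
Typically $\eta_{jk}=U_j(t_{jk})+e_{jk}$, a subject-specific curve plus measurement error. Surfaces are estimated and compared on a closed cube $E$, in the norm $\|\cdot\|_E$ of $L_2(E)$.

Fix $\gamma>1/2$. Let $\Gamma$ be the Matérn kernel with spectral density $(1+\omega^2)^{-\gamma}$, and set
$$\Sigma_j=I_m+[\Gamma(t_{jk},t_{jk'})]_{k,k'},\qquad \Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_n).$$
For fixed $L,\sigma>0$, we assume the following.

**C1.** The surface belongs to $\mathcal G=\{g:\|g\|_{H^s(\mathbb R^d)}\le L\}$, where $s>d/2$.

**C2.** Given all trajectories and visit times, the error vectors of distinct subjects, within and across groups, are independent and centered, and $\operatorname{Cov}(\eta_j)\preceq\sigma^2\Sigma_j$.

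The covariance is otherwise unknown and may vary across subjects. For a suitable $\sigma$, random intercepts and slopes satisfy C2 with any $\gamma$. Brownian and Ornstein–Uhlenbeck subject effects satisfy it with $\gamma=1$.

### 3.1. Estimator, test statistic and comparison procedure

Let $\mathbf x$ and $\mathbf Y$ collect the covariates and responses. For a linear smoother $S:\mathbb R^{nm}\to L_2(E)$ and $q\in\{2,4\}$, define
$$R_q(S)=\sup_{g\in\mathcal G}\|Sg(\mathbf x)-g\|_E+\sigma\|S\Sigma^{1/2}\|_q,$$
where $\|\cdot\|_q$ is the $\ell_q$ norm of the singular values. This convex criterion involves only the observed design and $(s,L,\gamma,\sigma)$. Let $S_q$ attain its infimum within a factor of two. Taking the first such element of a fixed countable dense set makes the choice measurable.

The estimator is $\hat g=S_2\mathbf Y$. To test $H_0:g_1=g_2$ on $E$ at level $\alpha$, proceed as follows.

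**Step 1.** Split the subjects of each group into two halves.

**Step 2.** Apply $S_4$ to half $b$ of group $i$, obtaining $\hat g_i^{(b)}$. Let $R$ be the sum of the four values of $R_4(S_4)$.

**Step 3.** Compute
$$T=\int_E(\hat g_1^{(1)}-\hat g_2^{(1)})(\hat g_1^{(2)}-\hat g_2^{(2)})\,dx.$$

**Step 4.** Reject when $T>(1+\sqrt{3/\alpha})R^2$.

### 3.2. Geometry of the design

Let $\Omega$ be a bounded open set containing $E$.

**C3.** The trajectories are independent copies of $X(t)=F(t,Z)$. Here $Z$ is uniform on $[0,1]^p$, and $F:[0,1]^{1+p}\to\mathbb R^d$ is a smooth map, possibly random and independent of $Z$. Its derivatives of each order have a deterministic bound. Every $F$ in the support $\mathcal F$ of its law, in the $C^\infty$ topology, has a differential of rank $d$ wherever $F(t,z)\in\overline\Omega$. The visit times are independent of each other and of the trajectories, and $t_{jk}$ is uniform on $((k-1)/m,k/m)$.

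A deterministic $F$ gives a random-coefficient growth model. A random $F$ also allows latent classes and infinite-dimensional families of trajectories. The *velocity space* at $x\in\Omega$ is
$$V_1(x)=\operatorname{span}\{\partial_tF(t,z):F\in\mathcal F,\ (t,z)\in(0,1)^{1+p},\ F(t,z)=x\}.$$
The Lie bracket of two vector fields is $[v,v']=(Dv')v-(Dv)v'$. Let $V_r(x)$ be spanned by the iterated brackets, of length at most $r$, of smooth fields with values in $V_1$.

**C4.** For each $r\ge1$, the dimension $d_r$ of $V_r(x)$ is constant on $\Omega$, and $d_1\ge1$.

Define the weights
$$w_i=\min\{r:d_r\ge i\},\qquad i=1,\dots,d,$$
with $w_i=\infty$ if there is no such $r$. Hörmander's condition says that all weights are finite. For $a>0$, the *residual dimension* is
$$D(a)=d-\max\Big\{\sum_{w_i<\infty}c_i:\ 0\le c_i\le1,\ \sum_{w_i<\infty}c_iw_i\le a\Big\}.$$
Write $Q_r=\sum_{w_i\le r}w_i$. Set $\kappa(a)=1$ if $a=Q_r$ for some $r\ge1$, and $\kappa(a)=0$ otherwise.

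### 3.3. Minimax rates for estimation and comparison

Define
$$\rho_2=(nm)^{-\frac{s}{2s+d}}+\Big(\frac{(\log n)^{\kappa(2\gamma)}}{n}\Big)^{\frac{s}{2s+D(2\gamma)}},$$
$$\rho_4=(nm)^{-\frac{2s}{4s+d}}+\Big(\frac{(\log n)^{\kappa(4\gamma)}}{n^2}\Big)^{\frac{s}{4s+D(4\gamma)}}.$$
The results below hold for all sufficiently large $n$, uniformly in $m\ge1$. Constants may depend on the trajectory laws and the other fixed parameters. Worst cases are taken over surfaces satisfying C1 and error laws satisfying C2.

**Theorem 1.** *Under C1–C4,*
$$\inf_{\tilde g}\ \sup\ \mathbb E\|\tilde g-g\|_E^2\asymp\rho_2^2,$$
*and $\hat g$ attains this rate.*

For two groups and $\alpha\in(0,1)$, let $\rho^*$ be the infimum of those $\rho$ for which some test of $H_0$ against $\|g_1-g_2\|_E\ge\rho$ has worst-case type I and type II errors summing to at most $\alpha$.

**Theorem 2.** *Suppose that each group satisfies C1–C4, with its own number of subjects, number of visits and trajectory law. Let $\rho_4^{(i)}$ be the value of $\rho_4$ for group $i$. Then*
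$$\rho^*\asymp\rho_4^{(1)}+\rho_4^{(2)},$$
*and the test of Section 3.1 at level $\alpha/2$ attains this rate. Its level is valid in finite samples under C1 and C2 alone.*

The lower bounds hold even when the errors are Gaussian with known covariance, the trajectory law is known, and the whole trajectories are observed.

**Corollary 1.** *Under C1–C4, for $q=2$ (estimation) or $q=4$ (comparison), we have $\rho_q\asymp n^{-1/2}$ if and only if*
$$w_1+\dots+w_d<q\gamma\qquad\text{and}\qquad m\gtrsim n^{d/(qs)}.$$

The first condition is equivalent to $D(q\gamma)=\kappa(q\gamma)=0$, and the second makes the first term of $\rho_q$ at most of order $n^{-1/2}$. In general, further visits stop improving the rate at $m=n^{(d-D)/(qs+D)}$, up to logarithms, where $D=D(q\gamma)$.

Fitting separately in small cells does not achieve these gains. Partition $E$ into cubes of a common deterministic side. A *cellwise fit* returns, on each cube, a polynomial of fixed degree that is linear in the responses from that cube and reproduces constants. It returns zero on empty cubes. Its weights may depend on the design and on the true covariance.

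**Proposition 1.** *Under C1–C3, for every side length and every $m$, a cellwise fit has worst-case mean squared error at least $c\,n^{-2s/(2s+d-1)}$.*

Whenever $d_1\ge2$, we have $D(2\gamma)<d-1$. Cellwise fits then lose a power of $n$ if visits are frequent.

## 4. Examples

Table 1 lists four designs. In each, $\Omega$ is a small neighborhood of a window inside the range of the trajectories. The design $X(t)=t$ has $w_1=1$ and gives the rate of Cai and Yuan [5].

**Table 1.** Weights and residual dimensions for $a>1$.

| Design | $X(t)$ | Weights | $D(a)$ |
|---|---|---|---|
| Age and height, no crossing | $(t,\ Z_1+t)$ | $1,\infty$ | $1$ |
| Age and height, crossing | $(t,\ Z_1+Z_2t)$ | $1,1$ | $\max(2-a,0)$ |
| Age, exposure, baseline covariate | $(t,\ Z_2+Z_3t,\ Z_1)$ | $1,1,\infty$ | $\max(3-a,1)$ |
| Age, exposure, cumulative exposure | $(t,\ Z_2+Z_3t,\ Z_1+Z_2t+Z_3t^2/2)$ | $1,1,2$ | $\max(3-a,\,2-a/2,\,0)$ |

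### 4.1. Growth surfaces

Take $s=2$, $\gamma=1$ and frequent visits. Without crossing, the estimation and comparison rates are $n^{-2/5}$ and $n^{-4/9}$. With crossing, they become $(\log n/n)^{1/2}$ and $n^{-1/2}$. The comparison rate $n^{-1/2}$ is already reached with $m\asymp n^{1/4}$ visits.

### 4.2. Cumulative exposure

In each of the last two designs the velocities span a plane. With a baseline covariate, the plane is spanned by $\partial_1$ and $\partial_2$, which commute. With cumulative exposure, it is spanned by $\partial_1+x_2\partial_3$ and $\partial_2$, and
$$[\partial_2,\ \partial_1+x_2\partial_3]=\partial_3.$$
For $\gamma>2$ and frequent visits, the estimation rate is $n^{-s/(2s+1)}$ in the former design and $n^{-1/2}$ in the latter. Counting the directions in which subjects move is therefore not enough to determine the rate.

## 5. Discussion

When time is the only covariate, frequent visits make a mean curve estimable at the parametric rate. For a surface, this happens only if the subjects' velocities generate every direction through brackets, and the subject effects are smooth enough to pay for those brackets. The threshold on $\gamma$ for comparison is half the threshold for estimation. A study can thus detect differences of order $n^{-1/2}$ between surfaces that it cannot estimate at that rate.

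The test uses known smoothness and covariance bounds, and its critical value is conservative. We make no claim about bootstrap calibration or adaptation to $s$ and $\gamma$. The rate results do not cover rough trajectories, endogenous covariates, or windows on which the bracket dimensions change.

# Appendices

## A. Preliminaries

Fix $q\in\{2,4\}$ and one group, and write $D=D(q\gamma)$ and $\kappa=\kappa(q\gamma)$. An unmarked function norm is the $L_2$ norm. For $y\in\mathbb R^m$, let $|y|_m^2=m^{-1}\sum y_k^2$. We write $f(\mathbf x_j)$ for the vector $(f(x_{jk}))_k$.

### A.1. Scales

Set
$$h=\max\Big\{(nm)^{-q/(2qs+2d)},\ \big(n^{-q/2}\log^\kappa n\big)^{1/(qs+D)}\Big\}.$$
Then $\rho_q\asymp h^s$ and $n^{-1/(2s)}\le h\le n^{-c}$. In particular, $nh^d\ge n^{1-d/(2s)}$, which is a positive power of $n$.

Let $\mathcal L$ be the set of powers of two in $(h/2,1/2]$. With the convention $\ell^\infty=0$, define
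$$\delta_i=\max(\ell^{w_i},h),\qquad M_\ell=\prod_{i=1}^d\delta_i^{-1},\qquad\lambda_\ell=\min(m,\ell^{-2\gamma}).$$
The proofs show that about $M_\ell$ modes of the surface carry information at most $\lambda_\ell$ per subject.

For $h^{1/r}\le\ell\le h^{1/(r+1)}$,
$$\ell^aM_\ell=\ell^{a-Q_r}h^{d_r-d}.$$
For the largest finite weight $r$, this formula holds up to $\ell=1/2$. The exponents $a-Q_r$ are nonincreasing in $r$. If $Q_{r-1}<a\le Q_r$, where $Q_0=0$, the maximum is attained at $\ell=h^{1/r}$. It equals $h^{-D(a)}$, because in this case $D(a)=d-d_r+(Q_r-a)/r$. If $a$ exceeds every $Q_r$, the maximum is at $\ell=1/2$ and is again of order $h^{-D(a)}$.

The dyadic terms decay geometrically away from the maximum unless $a=Q_r$ for some $r$. In that case, on the order of $\log(1/h)$ terms attain it. Since $w_1=1$, we also have $\sum_{\mathcal L}M_\ell\asymp h^{-d}$. Hence
$$\Xi:=\sum_{\ell\in\mathcal L}\lambda_\ell^{-q/2}M_\ell\asymp h^{-D}\log^\kappa(1/h)+m^{-q/2}h^{-d}\asymp n^{q/2}h^{qs}.\tag{1}$$

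### A.2. Standard facts

**(F1)** The reproducing kernel space of $\Gamma$ on $[0,1]$ is $H^\gamma[0,1]$, with an equivalent norm $\|\cdot\|_\Gamma$. The kernel ridge regression identity gives
$$y^\top\Sigma_j^{-1}y=\min_\varphi\Big\{\sum_k(y_k-\varphi(t_{jk}))^2+\|\varphi\|_\Gamma^2\Big\}.$$
Also $|y|_m^2\le Cy^\top\Sigma_j^{-1}y$, since $\Sigma_j\preceq CmI_m$.

**(F2)** Let $r>k/2$. Let $\Pi_b$ be the $L_2$ projection onto piecewise polynomials of degree less than $\lceil r\rceil$, on a grid of cubes of side $b\le1$ in $\mathbb R^k$. The Bramble–Hilbert lemma [18] and Sobolev embedding give
$$\sum_{\text{cubes}}b^k\sup_{\text{cube}}|f-\Pi_bf|^2\le Cb^{2r}\|f\|_{H^r}^2.$$

**(F3)** Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite $N\times N$ matrices with $\|A_j\|_{\rm op}\le B$ and $\|\mathbb EA_j\|_{\rm op}\le C$. For $0<\varepsilon\le1$, the matrix Bernstein inequality [19] gives
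$$\mathbb P\Big(\Big\|n^{-1}\sum_jA_j-\mathbb EA_1\Big\|_{\rm op}>\varepsilon\Big)\le2Ne^{-cn\varepsilon^2/B}.$$

**(F4)** Let $W$ be an iterated bracket of length $w$ of smooth fields $v_i$. The corresponding commutator of flows is a composition of at most $4^w$ maps $e^{\pm\tau v_i}$, and it has the form
$$x\mapsto x+\tau^wW(x)+\tau^{w+1}\mathcal R(\tau,x)$$
with $\mathcal R$ smooth [20, Chapter 2]. By Taylor's formula, the derivatives of $\mathcal R$ are locally bounded in terms of those of the $v_i$.

### A.3. Flows contained in the design

Consider the occupation measure $A\mapsto\mathbb E\int_0^11\{X(t)\in A\}\,dt$. It has a bounded density on $\Omega$. To see this, note that $\{(F,t,z):F\in\mathcal F,\ F(t,z)\in\overline\Omega\}$ is compact. By C3, it is covered by finitely many neighborhoods on which $F$ is injective in some $d$ coordinates, with Jacobian bounded below.

Define the modulus of continuity along trajectories by
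$$\omega(f,\ell)^2=\sup_{0\le\tau\le\ell}\mathbb E\int_0^{1-\tau}\{f(X(t+\tau))-f(X(t))\}^2dt.$$

Let $x_0=F_0(t_0,z_0)\in\Omega$, with $F_0\in\mathcal F$, $(t_0,z_0)$ interior, and $\partial_tF_0(t_0,z_0)\ne0$. Choose $d-1$ coordinates $y$ of $z$ such that $\partial F_0/\partial(t,y)$ is invertible there. Let $\theta$ consist of $F$ and the remaining coordinates of $Z$, and let $\theta_0$ be its value at the chosen point. Condition $\theta$ to lie in a small neighborhood of $\theta_0$, an event of positive probability.

For such $\theta$, the map $(t,y)\mapsto F(t,z)$ is a diffeomorphism from a fixed box onto a set containing a fixed ball around $x_0$. It sends $\partial_t$ to a field $v_\theta$ with values in $V_1$, which depends continuously on $\theta$ in $C^\infty$. On a smaller ball $O$, a change of variables gives
$$\mathbb E_\theta\int_O\{f(e^{\tau v_\theta}x)-f(x)\}^2dx\le C\omega(f,\ell)^2,\qquad|\tau|\le\min(\ell,c).\tag{2}$$
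The same change of variables shows that the occupation density is bounded below on compact subsets of $\Omega$.

At every $x_0\in\Omega$ we can choose $d_1$ such families whose central fields $v_{\theta_0}$ form a basis of $V_1(x_0)$. By C4, these fields form a smooth local frame of $V_1$, and their brackets of length at most $r$ span $V_r$.

## B. Proofs of the upper bounds

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $E$. Let $K$ be its support.

### B.1. A geometric inequality

**Lemma 1.** *For each $\ell\in\mathcal L$, the functions in $H^s$ supported in $K$ have a subspace of codimension at most $CM_\ell$ on which*
$$\|f\|\le C\omega(f,\ell)+Ch^s\|f\|_{H^s}.$$

*Proof.* Multiplying $\ell$ by a small constant does not increase $\omega$ and changes $M_\ell$ by a bounded factor. We may therefore assume that $\ell$ is small.

Fix $x_0\in K$ and the $d_1$ families of Section A.3. Draw their parameters independently and call the resulting collection $\Theta$. Let $k$ be the number of indices with $\ell^{w_i}>h$. Choose brackets $W_1,\dots,W_k$ of these fields, of lengths $w_1,\dots,w_k$, that are independent at $x_0$ for the central parameters. Complete them to a basis with constant vectors $W_{k+1},\dots,W_d$. Only finitely many values of $k$ occur, so constants can be chosen uniformly.

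For $i\le k$ and $u_i\ge0$, let $\Phi_i(u_i)$ be the commutator in (F4) with $\tau=u_i^{1/w_i}$. For $i>k$, let it be translation by $u_iW_i$. Each map is $C^1$ in $(u_i,x)$, with derivatives $W_i(x)+o(1)$ and $I+o(1)$ as $u_i\to0$, uniformly in $x$ and $\Theta$. Set
$$\Phi(u,x)=\Phi_1(u_1)\circ\cdots\circ\Phi_d(u_d)(x),\qquad u\in\prod_i[0,\delta_i].$$
After shrinking the neighborhoods of $x_0$ and of the central parameters, $\partial_u\Phi$ is uniformly close to a fixed invertible matrix. Thus $u\mapsto\Phi(u,x)$ is injective on the box, with Jacobian bounded below. For uniform $u$, the point $\Phi(u,x)$ has density at most $CM_\ell$.

Define $\mathcal Af(x)=\mathbb E_{\Theta,u}f(\Phi(u,x))$ near $x_0$. Use a finite cover to define it piecewise on $K$. Its kernel is at most $CM_\ell$ and integrates to one for each $x$. Hence $\mathcal A:L_2\to L_2(K)$ has squared Hilbert–Schmidt norm at most $CM_\ell$. It follows that $\|\mathcal Af\|\le\|f\|/4$ on a subspace of codimension at most $CM_\ell$.

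For fixed $(\Theta,u)$, the map $\Phi(u,\cdot)$ is a composition of boundedly many flows for times at most $\ell$, and translations of length at most $Ch$. All have Jacobians close to one, and the flow times do not depend on $\Theta$. Telescoping, changing variables and applying (2) give
$$\|\mathcal Af-f\|_{L_2(K)}\le C\omega(f,\ell)+C\sup_{|v|\le Ch}\|f(\cdot+v)-f\|.$$
By Plancherel's identity, the supremum is at most $\varepsilon\|f\|+C_\varepsilon h^s\|f\|_{H^s}$ for every $\varepsilon>0$. Taking $\varepsilon$ small completes the proof. ∎

### B.2. From trajectories to the observed visits

Let $\mathcal I(g)=n^{-1}g(\mathbf x)^\top\Sigma^{-1}g(\mathbf x)$ be the observed information per subject.

**Lemma 2.** *With probability at least $1-n^{-2}$, the inequality*
$$\|g\|_E\le Ch^s\|g\|_{H^s}+C\{\mathcal I(g)/\lambda\}^{1/2}$$
*holds in each of the following cases:*

1. *on all of $H^s$, with $\lambda=1$;*
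2. *for each $\ell\in\mathcal L$, on a subspace of codimension at most $CM_\ell$, with $\lambda=\lambda_\ell$;*
3. *on a subspace of codimension at most $Ch^{-d}$, with $\lambda=\infty$.*

*Proof.* Put $f=\chi g$. Multiplication by $\chi\circ X_j$ is uniformly bounded on $H^\gamma[0,1]$, so (F1) gives $\mathcal I(f)\le C\mathcal I(g)$. Also $\|f\|_{H^s}\le C\|g\|_{H^s}$ and $\|g\|_E\le\|f\|$. It suffices to bound $\|f\|$. Case 3 follows from (F2) by imposing $\Pi_hf=0$.

In case 2 we may assume $\ell^{-2\gamma}\le m$. Any finer scale can be replaced by the smallest scale in $\mathcal L$ with this property. This does not increase $M_\ell$ and changes $\lambda_\ell$ by a bounded factor. If no such scale exists, then $m<4^\gamma$ and case 1 suffices. For the remaining scales, $\ell m\ge1$ and $m\ge3$.

*Step 1: local differences.* Define
$$P_\ell(y)=\frac1{\ell m^2}\sum_{|k-k'|\le6\ell m}(y_k-y_{k'})^2\le C|y|_m^2.$$
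Take two times at distance at most $\ell$. At least $\ell m/3$ visit intervals contain neither time and have indices within $6\ell m$ of both of theirs. Insert a third time from these intervals, apply the triangle inequality, and average. Independence and uniformity of the visit times give
$$\omega(f,\ell)^2\le12\,\mathbb EP_\ell(f(\mathbf x_1)).\tag{3}$$

*Step 2: control by the information.* We claim that for every $\varepsilon>0$,
$$P_\ell(y)\le\varepsilon|y|_m^2+C_\varepsilon\ell^{2\gamma}\,y^\top\Sigma_j^{-1}y.\tag{4}$$
Let $A$ be a large constant. If $A\ell>1$, the claim follows from the last statement of (F1). Otherwise partition $[0,1]$ into blocks of length $b\in[A\ell,2A\ell]$. Let $\varphi$ be the minimizer in (F1), and let $\pi=\Pi_b\varphi$, which we also regard as the vector of its values at the visit times. By (F2) and $m^{-1}\le\ell^{2\gamma}$,
$$|y-\pi|_m^2\le C_A\ell^{2\gamma}\,y^\top\Sigma_j^{-1}y.$$

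For pairs within a block, use Markov's inequality for polynomial derivatives. At most $C(\ell m)^2$ pairs straddle each block boundary. Together these give
$$P_\ell(\pi)\le C\frac\ell b\sum_{\text{blocks}}b\sup_{\text{block}}\pi^2\le\frac CA|\pi|_m^2.$$
The last inequality holds for large $A$. Indeed, $|\pi|$ exceeds half its maximum on an interval occupying a fixed fraction of each block, and that interval contains at least $cbm$ visits. Since $P_\ell(y)\le2P_\ell(\pi)+C|y-\pi|_m^2$, this proves (4).

*Step 3: concentration.* Consider the piecewise polynomials of (F2), with $r=s$, on the $h$-cubes meeting $K$. This space has dimension at most $Ch^{-d}$, and its elements satisfy $\sup f^2\le Ch^{-d}\|f\|^2$. On it, the quadratic forms $|f(\mathbf x_j)|_m^2$ and $P_\ell(f(\mathbf x_j))$ have norms at most $Ch^{-d}$. Their expectations have bounded norms, by the upper bound on the occupation density.

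By (F3) and a union bound over $\ell$, with probability at least $1-n^{-2}$ their averages over subjects are all within $\varepsilon\|f\|^2$ of their expectations. Applied to indicators, this shows that each cube contains at most $Cnmh^d$ visits.

Now let $f\in H^s$ be supported in $K$. By (F2), the remainder $f-\Pi_hf$ has size at most $Ch^s\|f\|_{H^s}$ in the Lebesgue, occupation and empirical $L_2$ norms. The lower bound on the occupation density and (F1) then prove case 1, provided $\varepsilon$ is small.

For case 2, start from (3), replace $f$ by $\Pi_hf$, pass to the average over subjects, return to $f$, and apply (4). This yields
$$\omega(f,\ell)\le C\sqrt\varepsilon\,\|f\|+C_\varepsilon\ell^\gamma\mathcal I(f)^{1/2}+Ch^s\|f\|_{H^s}.$$
Substitute this into Lemma 1 and take $\varepsilon$ small. ∎

### B.3. Combining the scales

The next lemma combines the scales while incurring the bias only once.

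**Lemma 3.** *Let $J:\mathcal H\to\mathcal H'$ be a compact operator between Hilbert spaces, and let $B:\mathcal H\to\mathbb R^N$ be bounded. Suppose that for every $k\ge1$ there is a subspace of codimension less than $k$ on which*
$$\|Jg\|\le\beta_0\|g\|+\beta_k|Bg|.$$
*Then*
$$\inf_{G:\mathbb R^N\to\mathcal H'}\big\{\|J-GB\|_{\rm op}+\|G\|_q\big\}\le3\beta_0+3\Big(\sum_{k\ge1}\beta_k^q\Big)^{1/q}.$$

*Proof.* Composing $J$ with a finite-rank orthogonal projection preserves the hypothesis and approximates $J$ arbitrarily well. After removing the common kernel of the resulting operator and $B$, we may assume that all spaces are finite-dimensional.

Let $1/q+1/q'=1$. By the duality of singular-value norms and the minimax theorem, the infimum equals
$$\sup\{\operatorname{tr}(JA):\ A:\mathcal H'\to\mathcal H,\ \|A\|_1\le1,\ \|BA\|_{q'}\le1\}.$$
Write $s_k$ for the $k$th largest singular value. Intersect the preimage under $A$ of the assumed subspace with the orthogonal complements of the first $k-1$ right singular vectors of $A$ and of $BA$. The intersection has codimension at most $3k-3$, so
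$$s_{3k-2}(JA)\le\beta_0s_k(A)+\beta_ks_k(BA).$$
Now use $\operatorname{tr}(JA)\le3\sum_ks_{3k-2}(JA)$ and Hölder's inequality. ∎

Apply the lemma to the restriction map $J:H^s\to L_2(E)$ and to $Bg=\Sigma^{-1/2}g(\mathbf x)$, on the event of Lemma 2. With a common constant $C$, we may take $\beta_0=Ch^s$ and
$$\beta_k=\begin{cases}Cn^{-1/2},&k\le CM_{1/2},\\ C(n\lambda_{2\ell})^{-1/2},&CM_{2\ell}<k\le CM_\ell,\quad \ell,2\ell\in\mathcal L,\\ 0,&k>Ch^{-d}.\end{cases}$$
These ranges cover every $k$, because the smallest $\ell\in\mathcal L$ has $M_\ell=h^{-d}$. By (1), $\sum_{k\ge1}\beta_k^q\le Cn^{-q/2}\Xi\le Ch^{qs}$. Taking $S=G\Sigma^{-1/2}$ gives
$$\mathbb P\{R_q(S_q)\le C\rho_q\}\ge1-n^{-2}.\tag{5}$$

### B.4. Upper bounds in Theorems 1 and 2

By C2, the mean squared error of $\hat g$ given the design is at most $R_2(S_2)^2$. Comparison with $S=0$ shows that $R_2(S_2)\le2L$ always. Since $\rho_2^2\ge1/n$, (5) proves the upper bound in Theorem 1.

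For the test, condition on the design and let $\Delta=\|g_1-g_2\|_E$. The two factors in $T$ are independent. Each has bias at most $R$ and a covariance operator of Hilbert–Schmidt norm at most $R^2$. Therefore
$$|\mathbb ET-\Delta^2|\le2R\Delta+R^2,\qquad\operatorname{Var}T\le2R^2(\Delta+R)^2+R^4.$$
When $\Delta=0$, Chebyshev's inequality gives the stated level for every design. When $\Delta/R$ exceeds a large constant, it bounds the type II error by $\alpha/4$. Applying (5) to the four halves proves the upper bound in Theorem 2. ∎

## C. Proofs of the lower bounds

### C.1. Surfaces that vary slowly along every trajectory

**Lemma 4.** *For each $\ell\in\mathcal L$ there is a family of smooth functions $\psi_{\ell b}$, of cardinality comparable to $M_\ell$, with disjoint supports $E_{\ell b}\subset E$ of volume at most $C/M_\ell$. They satisfy $\|\psi_{\ell b}\|=1$ and $\|\psi_{\ell b}\|_{H^s}\le Ch^{-s}$. Almost surely, for every $k\ge0$,*
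$$\Big|\frac{d^k}{dt^k}\psi_{\ell b}(X(t))\Big|\le C_kM_\ell^{1/2}\ell^{-k}\,1\{X(t)\in E_{\ell b}\}.$$

*Proof.* On a ball inside $E$, choose a smooth frame $A_1,\dots,A_d$ whose first $d_r$ members span $V_r$ for every $r$. By the Jacobi identity, $[A_a,A_b]$ is a smooth combination of those $A_i$ with $w_i\le w_a+w_b$. For such indices, $\delta_a\delta_b\le\delta_i$. Thus the rescaled fields $\tilde A_i=\delta_iA_i$ satisfy
$$[\tilde A_a,\tilde A_b]=\sum_ic_{ab}^i\tilde A_i,$$
where the coefficients and their derivatives are bounded uniformly in $\ell$ and $h$.

For $x$ in a smaller ball $O$, let $\Psi_x(u)=\exp(\sum u_i\tilde A_i)x$. This is the exponential chart of the fixed frame, composed with the scaling $u_i\mapsto\delta_iu_i$. For a small fixed $u_0$, it is a diffeomorphism on $\{|u|\le u_0\}$ with Jacobian of order $1/M_\ell$. The derivatives of order $k$ of its inverse are $O(1/h)$ for each $k\ge1$.

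Write $\partial_{u_b}[\Psi_x(tu)]=\sum_iG_{ib}(t,u)\tilde A_i$. Equating the mixed derivatives in $t$ and $u_b$ gives
$$\partial_tG_{ib}=1\{i=b\}-\sum_{a,a'}u_a\,c_{aa'}^i(\Psi_x(tu))\,G_{a'b},\qquad G(0,u)=0.$$
This linear equation has uniformly smooth coefficients. Hence $G(1,u)=I+O(|u|)$, with uniformly bounded derivatives. Decrease $u_0$ so that $\|G(1,u)^{-1}\|_{\rm op}\le2$. In the chart, the fields $\tilde A_i$ are the columns of $G(1,u)^{-1}$, so they too are uniformly smooth.

Choose a maximal disjoint family of the sets $\Psi_x(\{|u|\le u_0/4\})$ with $x\in O$. Suppose that the set centered at $y\in O$ meets the one centered at $x$. Then $y=\exp(-\sum u_i'\tilde A_i)\Psi_x(u)$ for some $|u|,|u'|\le u_0/4$. In the chart at $x$, this flow has speed at most $u_0/2$, so $y\in\Psi_x(\{|u|\le u_0\})$. The enlarged sets therefore cover $O$. Comparing volumes shows that the family has cardinality of order $M_\ell$.

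Transport a fixed smooth bump supported in $\{|u|\le u_0/4\}$ through each chosen chart, and normalize it in $L_2$. Its Euclidean derivatives of order $k$ are $O(M_\ell^{1/2}h^{-k})$. This gives the Sobolev bound for integer orders, and interpolation gives it for $s$.

Its iterated derivatives along the $\tilde A_i$ are $O(M_\ell^{1/2})$. Inside the ball,
$$X'(t)=\delta_1^{-1}\sum_{i\le d_1}a_i(t)\tilde A_i(X(t)),$$
where the $a_i$ have bounded derivatives. Since $\delta_1\ge\ell$, repeated differentiation proves the last assertion. ∎

### C.2. A prior and its information

Take $\eta_j\sim N(0,\sigma^2\Sigma_j)$. Retain the scales in $\mathcal L$ with $\ell^{-2\gamma}\le m$, together with the smallest scale. Because $\sum_{\mathcal L}M_\ell\asymp h^{-d}$, dropping the other scales changes $\Xi$ by a bounded factor. Sums below run over the retained scales.

Let
$$\tau_{j\ell b}=\int_0^11\{X_j(t)\in E_{\ell b}\}\,dt+\frac1m\sum_k1\{x_{jk}\in E_{\ell b}\}.$$
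These variables are at most $2$ and have means at most $C/M_\ell$. Since $n/M_\ell\ge nh^d$, Bernstein's inequality shows that, with probability $1-o(1)$,
$$\sum_j\tau_{j\ell b}\le Cn/M_\ell\qquad\text{for all }\ell,b.\tag{6}$$

For an integer $k>\gamma$ and functions $\varphi_\ell$ on $[0,1]$,
$$\Big\|\sum_\ell\varphi_\ell\Big\|_\Gamma^2\le C\sum_\ell\ell^{-2\gamma}\big(\|\varphi_\ell\|^2+\ell^{2k}\|\varphi_\ell\|_{H^k}^2\big).\tag{7}$$
To prove this, extend the functions to $\mathbb R$ by an operator bounded on both $L_2$ and $H^k$. Then apply Cauchy–Schwarz to their Fourier transforms, using
$$\sup_{u\ge1}\sum_{\ell\text{ dyadic}}\frac{(\ell u)^{2\gamma}}{1+(\ell u)^{2k}}<\infty.$$

Consider $g=\sum c_{\ell b}\psi_{\ell b}$. In (F1), take $\varphi$ to be the part of $g\circ X_j$ coming from scales with $\ell^{-2\gamma}\le m$, and bound it by (7) and Lemma 4. The residual contains at most one scale, whose bumps have disjoint supports. We obtain
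$$g(\mathbf x_j)^\top\Sigma_j^{-1}g(\mathbf x_j)\le C\sum_{\ell,b}\lambda_\ell M_\ell\tau_{j\ell b}\,c_{\ell b}^2.\tag{8}$$

Now let the coefficients be independent, with
$$c_{\ell b}\sim N(0,\nu_\ell),\qquad \nu_\ell=\varepsilon n^{-1}\lambda_\ell^{-q/2}\,\Xi^{2/q-1}.$$
By (1), Lemma 4 and Markov's inequality,
$$\mathbb E\|g\|_E^2\asymp\varepsilon h^{2s},\qquad\mathbb P(g\notin\mathcal G)\le C\varepsilon.\tag{9}$$
Let $\Lambda$ be the Fisher information matrix, given the design, for the standardized coefficients $c_{\ell b}/\sqrt{\nu_\ell}$. On the event (6), inequality (8) gives
$$0\preceq\Lambda\preceq\operatorname{diag}(Cn\nu_\ell\lambda_\ell).\tag{10}$$

We also use a small-ball bound. Every nonzero centered Gaussian vector $\zeta$ satisfies
$$\mathbb P\big(\|\zeta\|^2\le u\,\mathbb E\|\zeta\|^2\big)\le\sqrt{eu}.\tag{11}$$
Indeed, normalize its covariance eigenvalues $a_i$ to sum to one. Then $\mathbb Ee^{-\|\zeta\|^2/(2u)}=\prod(1+a_i/u)^{-1/2}\le\sqrt u$, and Markov's inequality applies.

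### C.3. Lower bound in Theorem 1

For $q=2$, (10) gives $\Lambda\preceq C\varepsilon I\preceq I$ when $\varepsilon$ is small. On (6), the posterior of $g$ is therefore Gaussian with covariance at least half the prior covariance.

By Anderson's inequality, a ball of given radius has the largest Gaussian probability when it is centered at the mean. Hence (9) and (11) imply that, for any estimator $\tilde g$,
$$\mathbb P\big(\|\tilde g-g\|_E^2\ge cu\varepsilon h^{2s},\ g\in\mathcal G\big)\ge1-\sqrt{eu}-C\varepsilon-o(1).$$
For small fixed $u$ and $\varepsilon$, the right side exceeds $1/2$. The minimax risk is thus at least a constant times $h^{2s}\asymp\rho_2^2$. ∎

### C.4. Lower bound in Theorem 2

For $q=4$, (10) gives
$$\operatorname{tr}\Lambda^2\le C\varepsilon^2\,\Xi^{-1}\sum_\ell M_\ell\lambda_\ell^{-2}\le C\varepsilon^2.$$
Compare the null $g_1=g_2=0$ with the mixture in which $g_2=0$ and $g_1$ follows the prior. Given a design satisfying (6), the Kullback–Leibler divergence of the mixture from the null is
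$$\tfrac12\{\operatorname{tr}\Lambda-\log\det(I+\Lambda)\}\le\tfrac14\operatorname{tr}\Lambda^2.$$
By Pinsker's inequality, the unconditional total variation distance is at most $C\varepsilon+o(1)$.

By (9) and (11), the prior gives probability at least $1-C\varepsilon-\sqrt{eu}$ to surfaces in $\mathcal G$ with $\|g_1\|_E^2\ge cu\varepsilon h^{2s}$. At this separation, the two worst-case errors of any test sum to at least $1-C\varepsilon-\sqrt{eu}-o(1)$. This exceeds $\alpha$ for small fixed $u$ and $\varepsilon$. Thus $\rho^*\ge c\rho_4^{(1)}$, and exchanging the groups completes the proof. ∎

## D. Proof of Proposition 1

Let $b$ be the side of the cubes. Place in each cube a rescaled copy of a fixed smooth bump that is orthogonal to the fitted polynomials, with amplitude $cb^s$. The sum belongs to $\mathcal G$ and is at distance at least $c'b^s$ from every possible fit. The worst-case risk is therefore at least $cb^{2s}$.

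Next take $g\in\mathcal G$ equal to a nonzero constant on $E$. Let the errors be independent random intercepts with a small fixed variance, so that C2 holds. Suppose that $N\ge1$ subjects have visits in a given cube. At any point of that cube, the weights of their intercepts sum to one, so the variance is at least $c/N$. If $N=0$, the error is constant. In both cases the conditional mean squared error is at least $c/(1+N)$.

A trajectory has bounded length and meets at most $C/b$ cubes. The average of $N$ over cubes is thus at most $Cnb^{d-1}$. By Jensen's inequality, the risk is at least $c/(1+nb^{d-1})$. For every $b$, the larger of the two bounds is at least $c\,n^{-2s/(2s+d-1)}$. ∎
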